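# The Optimal Exponent of Planar Maximum Covering Location by Ellipses Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Planar Maximum Covering Location by Ellipses, $m$ ellipses of given shapes must be located so as to cover the largest possible weight of $n$ demand points. The published exact algorithms take time $n^{\Theta(m)}$. For freely rotated ellipses of arbitrary sizes and aspect ratio at most $\rho$, we give an exact algorithm with running time $3^m n^{O(\sigma)}$, where $\sigma=\min\{m,\sqrt{\rho m}+\rho\log\rho\}$. Assuming the Exponential Time Hypothesis, we prove that this exponent of $n$ is optimal, up to an absolute constant factor, for all sufficiently large $m$ and $\rho$. The term $\rho\log\rho$ is forced by instances modelled on Besicovitch sets. For congruent ellipses, and for axis-parallel ellipses with $\rho$ measured after the best rescaling of the axes, the optimal exponent in the same sense is $\min\{m,\sqrt{\rho m}\}$.

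*Keywords:* Covering, Exact Algorithms, Exponential Time Hypothesis

## 1. Introduction

Maximum covering in the plane goes back to [1]. In [2], the facilities were taken to be axis-parallel ellipses of given shapes, and in [3] they were also allowed to rotate. As in [4], we call these problems MCE and MCER. In [4], Tedeschi and Andretta construct a Candidate List Set (CLS) of locations for each ellipse and go through all combinations of candidates. This solves MCE in time $O(mn^{2m+1})$ and MCER in time $O(mn^{3m+1})$. We determine when an exponent linear in $m$ is needed, and what replaces it otherwise.

More is known for disks. In [5, 6], covering all points by $m$ equal balls in $\mathbb R^d$ is solved in time $n^{O(m^{1-1/d})}$, and in [7] this exponent is shown to be optimal under the Exponential Time Hypothesis (ETH). In [8], Voronoi diagrams are used to solve maximum covering by disks of different radii with exponent $O(\sqrt m)$. That method needs the objects to be balls of one metric. Indeed, [8] also shows that, under ETH, covering points by $m$ nearly equal and nearly square rectangles from a list cannot be done with exponent $o(m/\log m)$. In [9], the effect of fatness on the exponent is determined up to a logarithm for a different problem, the packing of objects of similar size in dimension at least three. We know of no earlier bound with exponent $o(m)$ for ellipses of arbitrary different sizes and shapes, even when all aspect ratios are below two.

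We obtain the following exponents, with $\rho$ as defined in section 2. The upper bounds are Theorem 1, and carry a factor of at most $3^m$. The lower bounds are Theorem 3, which assumes ETH and that $m$ and $\rho$ exceed an absolute constant.

| Problem | Exponent of $n$ in [4] | Optimal exponent of $n$ |
|---|---|---|
| MCER | $3m+1$ | $\Theta(\min\{m,\sqrt{\rho m}+\rho\log\rho\})$ |
| MCER, congruent ellipses | $3m+1$ | $\Theta(\min\{m,\sqrt{\rho m}\})$ |
| MCE | $2m+1$ | $\Theta(\min\{m,\sqrt{\rho m}\})$ |

Thus bounded aspect ratio gives exponent $O(\sqrt m)$, whatever the sizes. Under ETH, MCER needs a linear exponent exactly when $\rho=\Omega(m/\log m)$. The constants are large, and we make no claim about practical performance.

There are two main new ingredients. The first is an exchange argument (Lemma 2) that removes all dependence on the ratio between the sizes. The second is a rigid configuration of $\Theta(\rho\log\rho)$ ellipses that are all well connected to each other (Lemma 8).

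The other tools are adapted from earlier work. Bounding the local density of an optimal cover is the idea behind [5, 6], and the dynamic program over rectangles follows the pattern of [10]. The reduction uses anchor points and small perturbations as in [7], a blown-up grid as in [9], and the routing of constraints as in [11]. The digit construction in Lemma 8 is a variant of the construction of Besicovitch sets in [12, 13].

## 2. Definition

An instance consists of a set $\mathcal P$ of $n$ points in the plane with positive weights, and of $m$ pairs of semi-axes $a_j\ge b_j>0$. We write $w(A)$ for the weight of $\mathcal P\cap A$. A solution locates one closed elliptical region $E_j$ of each shape, and its value is $w(\bigcup_jE_j)$. In MCER the center and the angle are free. In MCE the major axes are horizontal. We assume $m<n$, since otherwise every point can be covered.

For MCER, let $\rho=\max_j a_j/b_j$. As MCE is unchanged by rescaling the $x$-axis, for it we let
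$$\rho=\sqrt{\frac{\max_j a_j/b_j}{\min_j a_j/b_j}},$$
and we analyze it in rescaled coordinates. In these coordinates every ellipse has aspect ratio at most $\rho$ and a prescribed horizontal or vertical major axis. The semi-axes of an ellipse $E$ are denoted by $a_E\ge b_E$. We set
$$\sigma=\min\{m,\sqrt{\rho m}+\rho\log\rho\},\qquad \tau=\min\{m,\sqrt{\rho m}\}.$$

From [4] we use the following fact. For each shape, a CLS of $O(n^3)$ locations can be computed in polynomial time, such that the demand points covered by any location are all covered by one candidate. Polynomial lists with this property also exist for ellipsoids in any fixed dimension. They are obtained by taking one sample point for each realizable sign condition of the $n$ covering inequalities [14]. For rational input, our running times omit a factor polynomial in the bit length.

### 2.1. Facility cost

In the versions MCE-$k$ and MCER-$k$ of [2, 3, 4], the ellipses have costs and exactly $k$ of them must be used. Our algorithm finds the optimum for every subset of the ellipses at once, so it solves these versions within the same time bounds.

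## 3. Cutting an optimal solution

In this section we show that some optimal solution can be cut, at every place and scale, by a segment that meets few ellipses.

**Definition 1.** A family $\mathcal E$ of located ellipses is *irreducible* if no proper subfamily can be relocated, by the motions allowed in the problem, so as to cover the region $\bigcup\mathcal E$.

Take a smallest set of ellipses that attains the optimal value, and locate them optimally using their CLSs. The resulting family is irreducible. In the next three lemmas, $\mathcal E$ is an irreducible family of at most $m$ ellipses of aspect ratio at most $\rho$. The first lemma is a shelf argument in the style of [15].

**Lemma 1.** *Let $R$ be an axis-parallel square, or, for MCE, any axis-parallel rectangle, and let $|R|$ be its area. Then $\sum_{E\in\mathcal E,\,E\subset R}a_Eb_E\le5|R|$.*

*Proof.* Let $R$ have width $\ell$ and height $h$. Each $E\subset R$ contains a $\sqrt2a_E\times\sqrt2b_E$ rectangle, which an allowed motion makes axis-parallel with width at most $\ell$ and height at most $h$.

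Suppose the inequality fails. Discard one rectangle, and round the other heights down to numbers $2^{-i}h$ with $i\ge0$. The remaining area exceeds $4|R|$. For each $i$, join the rectangles of that height into rows of length between $\ell$ and $2\ell$, leaving over a total length below $\ell$. The leftovers have area below $2|R|$. Hence the rows have area above $2|R|$ and total height above $h$. When stacked they cover $R$, which contradicts irreducibility. □

Lemma 1 controls each scale separately. The next lemma controls all the large scales together.

**Lemma 2.** *If a disk $D$ of radius 1 contains a member of $\mathcal E$, then $O(\rho)$ members with $b_E\ge100$ meet $D$.*

*Proof.* Center $D$ at the origin, let $\delta=1/100$, and write $B(c,t)$ for the disk with center $c$ and radius $t$.

For a small constant $\delta'$, divide the members in question into classes. In one class, the aspect ratio lies in $[r,(1+\delta')r)$, where $r\le\rho$ is a power of $1+\delta'$, and the angle lies in an interval of length $\delta'/r$. Summing a geometric series, there are $O(\rho)$ classes.

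Fix a class, and let $T$ be the linear map that contracts one of its major-axis directions by the factor $r$ and fixes the perpendicular direction. Suppose $E$ has aspect ratio $r'$ and makes an angle $\psi$ with the contracted direction. Then $TE$ is a translate of the image of $B(0,b_E)$ under
$$\begin{pmatrix}(r'/r)\cos\psi&-r^{-1}\sin\psi\\ r'\sin\psi&\cos\psi\end{pmatrix}=I+O(\delta').$$
So, for $\delta'$ small enough and $c_E$ the center of $TE$,
$$B(c_E,(1-\delta)b_E)\subset TE\subset B(c_E,(1+\delta)b_E).$$
Since $TE$ meets $TD\subset D$, we have $|c_E|\le(1+2\delta)b_E$. Split each class into $O(1)$ classes in which the vectors $c_E/b_E$ differ by at most $\delta$.

Suppose that $E$ and $F$ are in the same class and $b_E\ge2b_F$. Let $v=c_F/b_F$, and pick $z\in TE\cap D$. By convexity, $TE$ contains its image under the homothety with center $z$ and ratio $2b_F/b_E$. The center of this image is within $3\delta b_F$ of $2b_Fv$. Therefore $TE\supset b_FB(2v,2-5\delta)$. If $b_Fx\in TF\setminus TE$, then
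$$|x|^2=2|x-v|^2+2|v|^2-|x-2v|^2\le2(1+\delta)^2+2(1+2\delta)^2-(2-5\delta)^2\le32\delta,$$
so $|x|<1-\delta$. Hence the translate of $F$ centered at the origin covers $F\setminus E$. It also covers $D$, so the member inside $D$ can be dropped, a contradiction.

The semi-minor axes in a class therefore lie in an interval $[\beta,2\beta)$. The sets $TE$ of the class lie in $B(0,5\beta)$, and each contains a disk of radius $\beta/2$. A constant number of them can be translated to cover $B(0,5\beta)$. By irreducibility, the class has $O(1)$ members. □

A *cut* of a rectangle is a segment that divides it in two, is perpendicular to a longest side, and meets that side in its middle third.

**Lemma 3.** *Every axis-parallel rectangle $R$ that contains a member of $\mathcal E$ has a cut that avoids $\mathcal P$ and meets $O(\sigma)$ members. For MCE, and for congruent ellipses, the bound is $O(\tau)$.*

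*Proof.* Scale the longest side to 1, and consider only the members that meet $R$.

Those with $a_E\le1$ lie in a square of side 5, so $\sum a_E^2\le125\rho$ by Lemma 1. A uniformly random cut avoids $\mathcal P$ almost surely, and it meets $E$ with probability at most $6a_E$. By the Cauchy–Schwarz inequality, some cut avoiding $\mathcal P$ meets $O(\sqrt{\rho m})$ of these members.

By Lemma 2, there are $O(\rho)$ members with $b_E\ge100$.

Each remaining member has $2^{i-1}<a_E\le2^i$ for some $1\le i\le\log_2(200\rho)$. For a fixed $i$, they lie in a square of side $5\cdot2^i$ and have $a_Eb_E\ge4^{i-1}/\rho$. By Lemma 1 there are $O(\rho)$ of them, and hence $O(\rho+\rho\log\rho)$ over all $i$.

For congruent ellipses, only one $i$ occurs. For MCE, the members with a given $i$ and orientation lie in a rectangle with sides $5\cdot2^i$ and 401. There are $O(2^{-i}\rho)$ of them, and hence $O(\rho)$ over all $i$.

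Finally, no count exceeds $m$, and $\min\{m,\rho\}\le\sqrt{\rho m}$. □

## 4. An algorithm for MCE and MCER

Let $s\ge1$ be the bound given by Lemma 3.

**Definition 2.** A *cell* is a set $(\mathcal P\cap R)\setminus(F_1\cup\dots\cup F_t)$, where $R$ is an axis-parallel rectangle, $0\le t\le4s$, and each $F_i$ belongs to a CLS.

There are $n^{O(s)}$ cells, and they can be listed in time $n^{O(s)}$. Algorithm 1 computes a value $V(Z,J)$ for each cell $Z$ and each $J\subset\{1,\dots,m\}$.

**Algorithm 1.** Algorithm for MCE and MCER.

1. Compute the CLSs and the cells, and set every $V(Z,J)$ to 0.
2. Process the pairs $(Z,J)$ by increasing $|Z|+|J|$. For each pair, go through
   - every partition $J=J_0\cup J_1\cup J_2$ with $|J_0|\le s$;
   - every choice of candidates for $J_0$, whose union we call $S$;
   - all disjoint cells $Z_1,Z_2\subset Z\setminus S$ with $(Z_i,J_i)\ne(Z,J)$ for $i=1,2$.

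   Set $V(Z,J)\leftarrow\max\{V(Z,J),\ w(Z\cap S)+V(Z_1,J_1)+V(Z_2,J_2)\}$.
3. Return $\max_JV(\mathcal P,J)$ and the locations that attain it. Unused ellipses are located arbitrarily.

**Theorem 1.** *Algorithm 1 solves MCER in time $3^mn^{O(\sigma)}$ and MCE in time $3^mn^{O(\tau)}$. If the distinct shapes have multiplicities $m_1,\dots,m_t$, the factor $3^m$ can be replaced by $\prod_i(m_i+1)^2$. MCER with congruent ellipses is solved in time $n^{O(\tau)}$.*

*Proof.* There are $3^m$ choices of $(J_1,J_2)$ and $n^{O(s)}$ choices of everything else. For repeated shapes, it suffices to record how many of each shape a set contains. This gives the running times.

The sets $Z\cap S$, $Z_1$ and $Z_2$ are disjoint. By induction, the ellipses in $J$ can therefore cover weight at least $V(Z,J)$ in $Z$.

Conversely, let $\mathcal E$ be an optimal irreducible family of candidates, with union $U$. Start with a rectangle containing $\mathcal P$ and $U$ in its interior. Cut it recursively by Lemma 3, stopping at rectangles that contain no member. The diameters tend to zero, so the process ends.

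For each closed rectangle $R$ obtained, let $J_R$ index the members contained in $R$, and let
$$Z_R=(\mathcal P\cap R)\setminus\bigcup\{E\in\mathcal E:E\not\subset R\}.$$
Each side of $R$ lies in a cut or in the initial boundary. So at most $4s$ members meet $R$ without lying in it, and $Z_R$ is a cell.

We claim that $V(Z_R,J_R)\ge w(Z_R\cap U)$. If $R$ contains no member, the right-hand side is zero. Otherwise, assume the claim for the two parts $R_1,R_2$ of $R$. At most $s$ members lie in $R$ but in neither part. If $S$ is their union, then $Z_{R_1}$ and $Z_{R_2}$ partition $Z_R\setminus S$. If $(Z_{R_i},J_{R_i})=(Z_R,J_R)$ for some $i$, the claim is inherited. If not, step 2 considers this decomposition, and the claim follows.

For the initial rectangle, the claim says that the returned value is at least $w(U)$. □

The same argument shows that the optimum for a subset $I$ of the ellipses is $\max_{J\subset I}V(\mathcal P,J)$, as stated in section 2.1.

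### 4.1. Ellipsoids

**Theorem 2.** *Fix $d\ge2$ and $\rho$. Maximum covering in $\mathbb R^d$ by $m$ given ellipsoids of arbitrary sizes, each with ratio at most $\rho$ between its longest and shortest axes, can be solved in time $3^mn^{O(m^{1-1/d})}$, under translations or under rigid motions.*

*Proof.* We list the changes, with $a_E$ and $b_E$ the longest and shortest semi-axes.

In Lemma 1, let $R$ be a cube. Each $E\subset R$ contains an axis-parallel cube of side $\Omega(a_E)$, and we round this side down to a dyadic fraction of the side of $R$. Merge $2^d$ equal cubes into one whenever possible. A copy of $R$ appears once the total volume exceeds $|R|$. Irreducibility then gives $\sum_{E\subset R}a_E^d=O(|R|)$.

In Lemma 2, the oriented shapes with $b_E=1$ form a compact set, so $O(1)$ classes suffice. The map $T$ takes a representative of the class to the unit ball, and the rest of the proof is unchanged.

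In Lemma 3, Hölder's inequality now gives $s=O(m^{1-1/d})$. Cells are defined by boxes and at most $2ds$ candidates. □

By [7], under ETH this exponent is optimal already for equal balls.

## 5. Encoding constraints with ellipses

For the lower bounds, we force the ellipses to stay near prescribed positions and let a small motion of each one encode a variable.

The *frame* of an ellipse with semi-axes $(a,b)$ is the system of coordinates $(X,Y)$ along its major and minor axes. Its *vertices* are $(\pm a,0)$ and $(0,\pm b)$. Its *corridor* is the rectangle $|X|\le3a$, $|Y|\le100b$. From now on, $\lambda=10^4$.

**Definition 3.** A *scaffold* is a finite family of located ellipses, called *sites*, with algebraic positions, integer semi-axes and a common aspect ratio $r\ge5$. Each site $E$ has a *window* $W\subset E$, and the following conditions hold.

- **(a)** $W$ is the closure of its interior and has area at least $a_Eb_E/2$. The only congruent copy of $E$ that contains $W$ is $E$.
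- **(b)** The corridor of a site meets no window of another site.
- **(c)** Either all sites are congruent, or every $a_E$ is a power of $\lambda$ and the window of $E$ lies in $B(0,3a_E)$.
- **(d)** No vertex of a site lies in another site.

Two sites, with frames $(X,Y)$ and $(X',Y')$, are *adjacent* if their boundaries cross transversally at four points, called *corners*, such that:

- no corner lies in a third site;
- each of $X$ and $X'$ has one nonzero sign on all four corners;
- $(Y,Y')$ takes all four pairs of nonzero signs.

This relation defines the *graph* of the scaffold.

**Lemma 4.** *If congruent copies of the sites, one for each, cover the union of a scaffold, then these copies are the sites themselves, in some order.*

*Proof.* Spread mass $a_E^{3/2}$ uniformly on the window of each site $E$. By (b), the windows are disjoint. Let $F$ be any congruent copy of a site, with semi-axes $(a,b)$. We show that $F$ has mass at most $a^{3/2}$, with equality only if $F$ is a site.

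Consider first the windows of sites of another size $(a',b')$, on which the density is at most $2\sqrt{a'}/b'$. If $a'>a$, they share area at most $\pi ab$ with $F$, and contribute at most $2\pi a^{3/2}\sqrt{a/a'}$. If $a'<a$, by (c) they share area at most $12a'b$ with $F$, and contribute at most $24a^{3/2}\sqrt{a'/a}$. All other sizes together contribute at most
$$\frac{31\,a^{3/2}}{\sqrt\lambda-1}<\frac{a^{3/2}}2.$$

Suppose that $F$ meets at least two windows. Choose a point $p_i\in F\cap W_i$ for each such window. Let $t_i$ be its coordinate along the major axis of $F$, and let $g_i=\min_{k\ne i}|t_k-t_i|$. Each gap between consecutive $t_i$ is used at most twice, so $\sum g_i\le4a$.

Let $W_i$ belong to a site congruent to $F$, whose major axis makes an angle $\phi_i\in[0,\pi/2]$ with that of $F$. In the frame of this site, every other $p_k$ has $|X|\le3a$, and therefore $|Y|>100b$ by (b). It follows that $99b<g_i\sin\phi_i+2b$. The set $F\cap W_i$ lies in the intersection of two strips of width $2b$, so its area is at most $4b^2/\sin\phi_i\le4bg_i/97$. These windows thus contribute at most $\frac{32}{97}a^{3/2}$, and the mass of $F$ is below $a^{3/2}$.

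If $F$ meets at most one window, its mass is at most $a^{3/2}$. Equality requires $F$ to contain the window of a congruent site, and then $F$ is that site by (a).

In a cover, every copy must attain equality. Every site must be used, because its window meets no other site. □

A *constraint problem* on a graph has a domain $\{1,\dots,N\}$ and a relation $C_e\subset\{1,\dots,N\}^2$ for each edge $e$. It asks for values at the vertices that satisfy every relation.

**Lemma 5.** *Fix a scaffold. For $N$ large enough, a constraint problem on its graph reduces to MCER with the shapes of the sites and $O(N^2)$ rational demand points with integer weights. The reduction takes time $O(N^{c_1})$, where $c_1$ is an absolute constant. If the sites are axis-parallel, the same holds when only translations are allowed.*

*Proof.* Implied constants may depend on the scaffold. Let $\varepsilon=N^{-6}$ and $\eta=N^{-9}$, so that $(\varepsilon N)^2=o(\eta)$ and $\eta=o(\varepsilon)$. We use three kinds of demand points. They are rounded to rational points with error at most $\eta^2$, which affects none of the estimates.

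*Anchors.* For every $\delta>0$, there is a finite set of rational points, each interior to a site, such that every solution covering them is within $\delta$ of the scaffold in centers and angles, up to order.

To see this, suppose otherwise, and take solutions that are not within $\delta$ and cover longer and longer initial parts of a dense sequence of such points. Along a subsequence, each ellipse converges or leaves every bounded set. The limits cover the union of the scaffold. By Lemma 4, no ellipse escapes and the limits are the sites, a contradiction.

Fix $\delta$ so small that an ellipse within $\delta$ of a site stays a fixed distance away from every vertex and corner outside that site. The anchors are the corresponding finite set, which does not depend on $N$.

Work in the frame of a site, and suppose its ellipse has center $q$ and angle $\theta$. Let $\|\cdot\|_\theta$ be the norm whose unit ball is the site rotated by $\theta$. The ellipse covers $p$ when $g(p):=\|p-q\|_\theta^2-1\le0$. For a boundary point $z=(X,Y)$ of the site, Taylor's formula gives
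$$g(p)=\langle\nu_z,p-z-q\rangle-\kappa_z\theta+O(|p-z|^2+|q|^2+\theta^2),\tag{1}$$
where $\nu_z=(2X/a^2,2Y/b^2)$ and $\kappa_z=2XY(b^{-2}-a^{-2})$.

*Pins.* For each vertex $z$ of each site, add the point $(1-\eta)z$. If the anchors are covered, then by (d) a pin can only be covered by the ellipse of its own site. Adding the inequalities of the two pins on the major axis gives
$$(1-\eta)^2\bigl(1+(r^2-1)\sin^2\theta\bigr)+\|q\|_\theta^2\le1.$$
Hence $\theta^2+|q|^2=O(\eta)$. Since $\kappa_z=0$ at the vertices, (1) applied to all four pins gives $|q|=O(\eta)$. Write $\theta=\varepsilon u$. For $|p-z|=O(\varepsilon N)$, we obtain
$$g(p)=\langle\nu_z,p-z\rangle-\varepsilon\kappa_zu+o(\varepsilon).\tag{2}$$
Conversely, rotating each site about its center by $\varepsilon u$, with any $u\in\{1,\dots,N\}$, covers all anchors and pins.

*Tests.* Let $z$ be a corner of two adjacent sites, with variables $u$ and $u'$. By transversality, for any $\alpha,\alpha'=O(N)$ there is a unique point $p$ with
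$$\langle\nu_z,p-z\rangle=\varepsilon\kappa_z\alpha,\qquad\langle\nu'_z,p-z\rangle=\varepsilon\kappa'_z\alpha'.$$
If $\kappa_z>0$, we represent the condition $u\ge i$ by $\alpha=i-\frac14$. If $\kappa_z<0$, we represent $u\le i$ by $\alpha=i+\frac14$. By (2), an integer $u$ that satisfies the condition makes its ellipse cover $p$. Also, if a real $u$ makes its ellipse cover $p$, then a nearest integer to $u$ satisfies the condition. The same holds for $u'$, so $p$ represents the disjunction of two such conditions.

The pair $(\kappa_z,\kappa'_z)$ takes all four pairs of signs on the four corners. For each $(i,i')\in C_e$, we can therefore add four points that represent
$$\begin{aligned}&u\le i\ \text{ or }\ u'\le i'-1,&\qquad&u\ge i+1\ \text{ or }\ u'\le i',\\&u\ge i\ \text{ or }\ u'\ge i'+1,&&u\le i-1\ \text{ or }\ u'\ge i'.\end{aligned}$$
The four sets on which these clauses fail partition $\mathbb Z^2\setminus\{(i,i')\}$. So an integer pair satisfies $3|C_e|+1$ clauses of the edge $e$ if it lies in $C_e$, and $3|C_e|$ otherwise.

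Give weight 1 to each test, and give each anchor and pin a weight larger than the number of tests. Let $w^*$ be the total weight of the anchors and pins plus $\sum_e(3|C_e|+1)$. A satisfying assignment gives a solution of value at least $w^*$. A solution of value at least $w^*$ covers all anchors and pins, and rounding its variables gives a satisfying assignment.

For translations, we have $\theta=0$ and keep only the pins on the major axis. They give $|q|^2=O(\eta)$ and $|q_X|=O(\eta)$. With $q_Y=\varepsilon u$, formula (2) holds with $\kappa_z=2Y/b^2$, and the rest is unchanged. □

**Definition 4.** A graph is *$k$-routable* if it has a set $T$ of vertices, called terminals, and a finitely supported distribution on walks from $x$ to $y$ for all $x,y\in T$, with the following property. For independent uniform $x$ and $y$, each vertex lies on the walk with probability at most $1/k$.

The next lemma is an embedding in the manner of [11], using the random intermediate destination of [16].

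**Lemma 6.** *Fix a $k$-routable graph $G$. Then 3-coloring a graph $H$ with $v$ vertices and maximum degree 4 reduces to a constraint problem on $G$ with $N=O(9^{4v/k})$. The time is polynomial in $v$ and $N$, with an absolute exponent.*

*Proof.* Map the vertices of $H$ to $T$ as evenly as possible. Route each edge of $H$ along two random walks, from the images of its ends to a common uniform terminal. The expected number of routes through a vertex of $G$ is at most $4\lceil v/|T|\rceil|T|/k$.

To make this deterministic, divide the edges with a given pair of terminals among the finitely many routes, in proportion to their probabilities. After rounding, each vertex carries at most $4v/k+O(1)$ routes, where the constant depends on $G$.

A value of a vertex of $G$ is a coloring of the ends of the edges routed through it that is proper on those edges. Values are repeated to make the domains equal in size. Adjacent vertices must agree on the vertices of $H$ that both color. The vertices of $G$ that color a given vertex of $H$ form a connected set. Hence the constraint problem is satisfiable exactly when $H$ is 3-colorable. □

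## 6. Two families of hard instances

### 6.1. Congruent ellipses

**Lemma 7.** *For integers $h\ge1$ and $\ell\ge2$, there is a scaffold of $h\ell^2$ congruent axis-parallel sites, with aspect ratio $48000h$, whose graph is $\Omega(h\ell)$-routable.*

*Proof.* Let $D=16h$, $a=3000D$ and $b=1$. For $1\le i,j\le\ell$, the *block* $(i,j)$ has one site for each integer $0\le t<h$. If $i+j$ is even, the site is horizontal, with center
$$1000\,\bigl(Di+\tfrac12,\ Dj+16t+(i\bmod16)\bigr).$$
If $i+j$ is odd, it is vertical, with center
$$1000\,\bigl(Di+16t+(j\bmod16),\ Dj+\tfrac12\bigr).$$
Every major axis lies on a line of the grid of spacing 1000. Distinct sites on the same line have centers at least $16000D>4a$ apart.

The window of a site consists of its points at distance at least 200 from all grid lines perpendicular to it. It contains both ends of the major axis, and its part with $|X|\le a/2$ has area at least $0.6\sqrt3\,a$. This gives (a). Condition (b) follows from the spacing of parallel sites and from the margin of 200, and (c) is immediate. The vertices lie in the windows, so (b) implies (d).

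Take two sites in neighboring blocks. Their major axes cross at a point whose distance from either center is between 500 and $2a/3$. Near that point, each boundary consists of two arcs, one on each side of its axis and nearly parallel to it, and no third site is present. So the two sites are adjacent.

Let every site be a terminal. Walk from one block to another along a row and then a column, choosing a uniform site in each intermediate block. Two sites of the same block are joined through a uniform site of a neighboring block. A given block is visited with probability $O(1/\ell)$, and a given site with probability $O(1/(h\ell))$. □

### 6.2. Ellipses of many sizes

We now place $\Theta(r)$ ellipses of each of $\Theta(\log r)$ sizes, and let half of them start near one segment. Each size uses a constant fraction of all directions, so the large ellipses would normally hide the small ones. We prevent this by focusing the large ellipses into narrow bundles at every smaller scale.

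**Lemma 8.** *For every sufficiently large integer $r$, there is a scaffold of at most $r\log r$ sites, with aspect ratio $r$, whose graph is $\Omega(r\log r)$-routable.*

*Proof.* Asymptotic notation refers to $r\to\infty$. Let $L$ be the largest even integer with $\lambda^L\le r^{1/20}$. Sites of *level* $j\in\{1,\dots,L\}$ have $a_j=\lambda^j$ and $b_j=a_j/r\le r^{-0.95}$. Scaling the whole construction by $r$ makes the semi-axes integers, and does not affect Lemma 4, which uses only the ratios between the sizes. Put
$$u_j=\lambda^{2-2j},\qquad M=\left\lfloor\frac r{L\lambda^{2L}}\right\rfloor,\qquad Q=\frac L2\lambda^{2L-4}M.$$
Then $Q=\Theta(r)$ and $Q\le r/\lambda^4$.

*Junctions.* A junction is specified by an odd level $j$, an even level $j'$, a digit string $d\in\{0,\dots,\lambda^2-1\}^L$ with $d_j=d_{j'}=0$, and an index in $\{1,\dots,M\}$. Every pair $(j,j')$ has the same number of junctions, every level has $Q$, and there are $QL/2$ in all. Number them, and put the $t$-th one at $(0,h/100)$, where
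$$h=-\sum_{i=1}^Ld_i\lambda^{-i}+tr^{-5/4}.$$
The last term is $o(\lambda^{-L})$. Hence $-2\lambda\le h\le1$, and distinct junctions are at least $r^{-5/4}/100$ apart.

*Rays.* Each junction carries one site, called a *ray*, for each of its two levels $j$. For odd $j$, its major axis lies on the line $100y=f(x)$, where
$$f(x)=h+\Bigl(1+\sum_{i<j}d_i\lambda^{-2i}+\zeta u_j\Bigr)x.$$
Among the rays of level $j$ with the same *prefix* $(d_1,\dots,d_{j-1})$, the numbers $\zeta$ are equally spaced across $[0.6,0.8]$ and increase with $h$. The slope of $f$ lies in $[1,2]$. The ray extends to the right, and its left end overhangs the junction by the length $e=r^{-3/2}$. For even $j$, we use the same definition and reflect the ray in the $y$-axis. The coordinate $X$ of a ray increases toward its far end.

*Bars.* Each level $j$ also has $Q$ vertical sites, called *bars*. Their centers are $(\pm x,-a_j/2)$, on the side of the rays of that level, with $x$ equally spaced across $[1.7a_j,1.8a_j]$. Consecutive bars are more than $1000b_j$ apart. The coordinate $X$ of a bar increases downward.

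The window of every site is its part with $0\le X\le a/2$.

*Separation.* Call $0.9a_j\le|x|\le2.1a_j$ the *$j$-th slab*. We claim that, in this slab and on the side of level $j$,
$$\text{a line of level }j\text{ is at vertical distance at least }1000b_{j'}\text{ from each other line of level }j'\tag{3}$$
whenever $j'\ge j$ and $j'\equiv j\pmod 2$.

By symmetry, take $x>0$. Let
$$p_d(x)=x+\sum_{i<j}d_i\lambda^{-2i}(x-\lambda^i),$$
which depends only on the first $j-1$ digits. Note that $u_jx\ge0.9\lambda^{2-j}$ and $\sum_{i>j}d_i\lambda^{-i}\le2\lambda^{1-j}$.

For a line of level $j$ we have $d_j=0$, so $(f-p_d)/(u_jx)$ is within $3/\lambda$ of $\zeta$. For a line of higher level, the terms of the slope after the $j$-th digit sum to at most $u_j/\lambda^2$. Thus $(f-p_d)/(u_jx)$ is within $3/\lambda$ of $d_j\lambda^{-2}(1-a_j/x)$. Consequently,
$$\frac{f(x)-p_d(x)}{u_jx}\in\begin{cases}[0.59,\,0.81]&\text{for level }j,\\ [-0.12,\,0.53]&\text{for higher levels.}\end{cases}\tag{4}$$

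To compare different prefixes, let $j\ge2$ and $B_i=\sum_{l\le i}d_l\lambda^{-2l}$. Then
$$p_d(x)=x+(x-\lambda^{j-1})B_{j-1}+\sum_{i<j-1}(\lambda^{i+1}-\lambda^i)B_i.$$
Passing to a lexicographically larger prefix decreases no $B_i$ and increases $B_{j-1}$ by at least $u_j$. So it increases $p_d(x)$ by at least $0.99u_jx$.

Together with (4), this shows that the two values of $f$ differ by at least $0.06u_jx$, unless both lines have level $j$ and the same prefix. This gap is $\Omega(r^{-1/20})$, much more than (3) requires.

At most $r\lambda^{-2j}$ rays of level $j$ share a prefix, and their intercepts increase with their slopes. Their values of $f$ therefore differ by at least $0.2\lambda^{2j}u_jx/r\ge0.18\lambda^2b_j$. This proves (3).

*Conditions (a) and (c).* Condition (c) is clear, and each window has area at least $\sqrt3\,ab/2$. Suppose that a congruent copy, with center $q$ and angle $\theta$ in the frame of a site, contains its window. Let $t=|\sin\theta|$.

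The copy contains $(0,\pm b)$, and $\|(0,b)\|_\theta^2\ge1-t^2$. The parallelogram law gives $\|q\|_\theta\le t$. Hence both points $z=(a/2,\pm\sqrt3\,b/2)$ satisfy $\|z\|_\theta\le1+t$. For one of the two signs, expanding the norm gives
$$\|z\|_\theta^2\ge1+\Bigl(\frac{r^2}4-1\Bigr)t^2+\frac{\sqrt3}2\Bigl(r-\frac1r\Bigr)t\,|\cos\theta|.$$
If $t>0$, it follows that $(r^2/4-2)t+\frac{\sqrt3}2(r-1/r)|\cos\theta|\le2$. This is impossible, as both coefficients exceed 2 and $t+|\cos\theta|\ge1$. So $t=0$ and $q=0$.

*Condition (b).* Windows of rays of level $j$ have $|x|\in[0.99a_j,1.51a_j]$. Corridors of bars of level $j$ have $|x|\in[1.69a_j,1.81a_j]$. With the spacing of the bars, this proves (b) for the corridors of bars.

The corridor of a ray of level $j'$ has $|x|\le4.1a_{j'}$, so it misses all windows of higher level. Its width is $o(1)$. Let $j\le j'$. In the $j$-th slab, every line has $|y|\le0.07a_j$, while the windows of bars have $y\le-a_j/2$. The corridor misses the windows of other rays on its own side by (3). On the opposite side, its line has $100y\le1-|x|$, while the windows of rays have $y>0$ by (4).

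*Condition (d).* The ends of the minor axes lie in the windows, so (b) applies to them. The ends of the major axis of a bar of level $j$ have $|y|\ge a_j/2$, and so lie in no ray and in no other bar. The far end of a ray of level $j$ has $|x|\in[1.99a_j,2a_j]$. It lies in no bar, and it is out of reach of the rays of lower level or of the opposite side. The other rays miss it by (3).

It remains to examine the near ends. At distance $t\ge e/2$ along the axis from its near end, a ray has half-width at most $\sqrt{2a_jt}/r=o(t)$. So the part of a ray in the strip $|x|\le2e$ is within $O(e)$ of its junction. Since $e=o(r^{-5/4})$, rays of different junctions are disjoint in this strip. The two rays of one junction have width $o(e)$ there, and their axes cross at an angle of at least $0.019$. So the near end of each lies outside the other.

*Adjacency.* Near a junction, the boundary arcs of its two rays make an angle $o(1)$ with their axes, by the bound above and concavity of the half-width. They therefore cross transversally at four points within $o(e)$ of the junction, with $X,X'<0$ and all four pairs of signs of $(Y,Y')$. Hence the two rays of a junction are adjacent.

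Every ray is also adjacent to every bar of its level. Their axes cross almost perpendicularly, away from the centers and ends of both. The four corners lie in no other bar, and by (3) in no other ray.

*Routing.* The terminals are the bars of odd level. Given terminals $x$ and $y$, of levels $j$ and $j''$, choose a uniform bar $z$ of even level, and let $j'$ be its level. Choose a uniform junction with levels $(j,j')$ and a uniform junction with levels $(j'',j')$. Walk from $x$ through the two rays of the first junction to $z$, and then through the two rays of the second junction to $y$.

For uniform $x$ and $y$, each of these seven sites is uniform in a set of size $QL/2$. The graph is thus $(QL/14)$-routable, and the number of sites is $2QL\le r\log r$. □

## 7. A lower bound for MCE and MCER

We use ETH through the following consequence of the sparsification lemma [17] and the linear-size reductions of [18]. There is $\delta_0>0$ such that 3-coloring of graphs with $v$ vertices and maximum degree 4 cannot be decided in time $O(2^{\delta_0v})$.

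**Theorem 3.** *Assume ETH. There are constants $c,C>0$ such that, for every fixed $m\ge C$ and $\rho\ge C$, the following holds for instances with $m$ ellipses and aspect parameter at most $\rho$.*

1. *MCER cannot be solved in time $O(n^{c\sigma})$.*
2. *Neither MCE nor MCER with congruent ellipses can be solved in time $O(n^{c\tau})$.*

*Proof.* Apply Lemma 7 with $h=\lfloor\min\{\rho,m\}/48000\rfloor$ and $\ell=\lfloor\sqrt{m/h}\rfloor$. This gives a scaffold of at most $m$ congruent sites whose graph is $\Omega(\tau)$-routable.

Apply Lemma 8 with the largest integer $r\le\rho$ such that $r\log r\le m$. This gives a scaffold of at most $m$ sites whose graph is $\Omega(\min\{m,\rho\log\rho\})$-routable.

Since $\sigma\le\tau+\min\{m,\rho\log\rho\}$, one of the two graphs is $k$-routable with $k\ge c_0\sigma$, where $c_0>0$ is absolute. Lemmas 6 and 5 reduce 3-coloring to an instance with $n=O(N^2)$ and $N=O(9^{4v/k})$.

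If there are fewer than $m$ sites, add copies of the smallest shape. For each copy, add one point that is far from all other points and heavier than the whole original demand. An optimal solution covers each new point with an ellipse that covers nothing else. The added shape fits inside every other shape, so after exchanges we may assume that these are the added ellipses. The optimum thus changes by a known amount.

An algorithm with running time $O(n^{c\sigma})$ would now decide 3-coloring in time
$$O\bigl(2^{c_2(c+1/\sigma)v}\bigr),$$
where $c_2$ is absolute. For $c$ small and $C$ large, this contradicts ETH and proves the first statement.

For the second statement, use the first scaffold, with $\tau$ in place of $\sigma$. Its sites are congruent. For MCE, use the translation version of Lemma 5, and take unit disks as the added shapes. If $r$ is the aspect ratio of the sites, stretch the $x$-axis by $2r$. All major axes become horizontal, with aspect ratios between $2$ and $2r^2$. This is an instance of MCE whose aspect parameter is $r\le\rho$. □

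Since $m$ and $\rho$ are fixed in Theorem 3, the bounds continue to hold when the running time may contain an arbitrary factor depending on $m$ and $\rho$. Together with Theorem 1, this proves the table in section 1.
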